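\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\da}{d^{(1)}}
\newcommand{\db}{d^{(2)}}
\newcommand{\dc}{d^{(3)}}
\newcommand{\ca}{c^{(1)}}
\newcommand{\cb}{c^{(2)}}
\newcommand{\cc}{c^{(3)}}

\title{An Online Algorithm for Learning Selectivity to Every Class of a Hidden Markov Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The triplet BCM rule of Lawlor and Zucker learns selectivity to a mixture mean from triplets of samples that are known to share a class. We remove this multi-view assumption. Our input is one unsegmented stream, whose classes are an arbitrary function of a finite irreducible Markov chain with invertible transition matrix. We show that a scalar timing window turns this stream into triplets with asymptotically the right moments, and that a single sequence of windows works for all such chains. After adding a homeostatic term and one-way lateral inhibition, we prove that $K$ neurons become selective for $K$ \emph{different} classes with probability one. The noise needs only a finite moment of some order $p\in(1,2]$. When the classes are themselves Markov, a sufficiently accurate window causes no bias at all, and the error is $n^{-(1-1/p)+o(1)}$. No estimator attains a better exponent.
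\end{abstract}

A neuron is not told when the cause of its input changes. The convergence theorem of Lawlor and Zucker \cite{LZ,LZnips} in effect supplies this information, since each update of their triplet version of the BCM rule \cite{BCM} uses three independent samples from one class. They remark that mild violations of this assumption seem to move the fixed point only slightly, and leave the matter open. Their network theorem also allows several neurons to select the same class.

Our main result, Theorem \ref{main}, resolves both points for a modified rule that keeps the triplet product and $O(N)$ numbers per neuron, where $N$ is the input dimension. The class may change at every step, and the rule needs no knowledge of the transition matrix or of the number of hidden states. The theorem also covers the original triplet model. There it replaces finite variance by a moment of any order $p>1$, recovers all classes, and gives the optimal exponent of convergence.

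The closest results on hidden Markov input come from the method of moments. Anandkumar et al.\ \cite{AHK,AGHKT} treat past, present and future as three views with different means, which can be aligned by inverting estimated moment matrices. We borrow these three views, but align them by a scalar filter that does not have to be estimated. Spectral methods can be run online by updating moment tensors \cite{MR}. The methods of \cite{AHK,AGHKT} need linearly independent means for all hidden \emph{states}, and the identifiability theorem of \cite{AHL} needs distinct emission laws. We let any number of states share a class; Weiss and Nadler \cite{WN} treat two such states with parametric emissions. Stochastic gradient and Hebbian methods have guarantees for orthogonal tensors \cite{GHJY,OB}, and recursive maximum likelihood is known to converge to stationary points \cite{Tadic}. We know of no earlier local learning rule that provably finds all classes of a hidden Markov stream from a random start. Our guarantees are asymptotic, whereas \cite{AHK,GHJY} give finite-sample bounds in their settings.

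The argument is arranged as follows:
\begin{itemize}
\item The input model, and a review of triplet BCM
\item Timing windows as a substitute for the multi-view assumption
\item The windowed rule, the main theorem, and the zeros of the expected update
\item Stochastic approximation along a fixed realization of the stream
\item Convergence of the network with probability one, and its rate
\end{itemize}

\section{Notation for Streams and Moments}

There are $K$ classes, with probabilities $\alpha_k>0$ and linearly independent means $\mu_1,\dots,\mu_K\in\R^N$. Let $D$ be the matrix with rows $\mu_k^T$, so that $Dm$ lists the expected responses of a neuron with weights $m$. Let $W$ be the span of the means, and write $m=m_W+m_\perp$ for the orthogonal decomposition. For a nonempty set $S$ of classes, put $\alpha_S=\sum_{k\in S}\alpha_k$ and define $m^S\in W$ by
\[Dm^S=\mathbf 1_S/\alpha_S .\]
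We write $m^k$ for $m^{\{k\}}$. A neuron is \emph{selective} for class $k$ if $Dm=e_k/\alpha_k$. Throughout, $p\in(1,2]$ is fixed, and $n^{o(1)}$ denotes a quantity that is $O(n^\delta)$ for every $\delta>0$.

\subsection{Tensors and Hidden Markov Streams}

\begin{defin}[Hidden Markov stream]
Let $(h_t)_{t\in\mathbb Z}$ be a stationary irreducible Markov chain on a finite set, with invertible transition matrix $P$ and stationary law $\pi$. Each state $h$ has a class $k(h)$, and $\alpha_k=\pi\{h:k(h)=k\}$. Given the chain, the observations $d_t\in\R^N$ are independent. The conditional law of $d_t$ depends only on $h_t$, has mean $\mu_{k(h_t)}$, and has a finite $p$th moment. We say that the \emph{labels are Markov} if each class consists of one state.
\end{defin}

The chain may be periodic or irreversible. Every irreducible finite chain in continuous time, observed at regular intervals, has an invertible $P$. Invertibility cannot simply be dropped. Independent uniform draws from $\{e_1,e_2\}$ are produced both by classes with means $e_1,e_2$ and by classes with means $(\frac34,\frac14),(\frac14,\frac34)$, and these have different selective states.

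By the \emph{triplet model} we mean the input of \cite{LZ}, with finite variance weakened to a finite $p$th moment. The triplets $(\da_n,\db_n,\dc_n)$ are then i.i.d., and each consists of three independent samples from one class drawn according to $\alpha$.

Our rule sees a triplet only through the list of tensors
\[Y=\bigl(\da,\ \db,\ \da\otimes\db,\ \da\otimes\db\otimes\dc\bigr).\]
In the triplet model the expectation of $Y$ is $Y_*=(\bar\mu,\bar\mu,M,T)$, where
\[\bar\mu=\sum_k\alpha_k\mu_k,\qquad M=\sum_k\alpha_k\,\mu_k\otimes\mu_k,\qquad T=\sum_k\alpha_k\,\mu_k\otimes\mu_k\otimes\mu_k .\]

\section{Introduction to Triplet BCM}

Write $c^{(i)}=\ip{m}{d^{(i)}}$. Apart from a projection, and a shrinkage term when $K<N$, the rule of \cite{LZ} is
\begin{equation}\label{old}
m\leftarrow m+\gamma_n\,\cb(\cc-\theta)\,\da,\qquad \theta=E[\ca\cb].
\end{equation}
In the triplet model its expected update is the gradient of the Intrator--Cooper objective $\frac13T(m,m,m)-\frac14M(m,m)^2$ \cite{IC}. The argument of \cite{LZ} gives convergence to the zeros of this gradient, and shows separately that the selective zeros are stable.

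Some change to \eqref{old} is needed if the limit is to be selective with probability one. Take $K=N=1$, $d\equiv1$, $\gamma_n\le\frac12$ and $\sum\gamma_n=\infty$. The update is $m\leftarrow m+\gamma_nm^2(1-m)$, and every start in $(-1,0)$ converges to the silent state $m=0$. A similar basin appears in \cite{OB}. We will remove it with a homeostatic term.

\section{Connection Between Timing Windows and the Multi-View Assumption}

\begin{defin}[Window]
A window of length $r$ is a real polynomial $f(\lambda)=\sum_{s=1}^ra_s\lambda^s$. It turns a stream into the overlapping triplets
\[\da_n=\sum_{s=1}^ra_sd_{n-s},\qquad \db_n=d_n,\qquad \dc_n=\sum_{s=1}^ra_sd_{n+s}.\]
Its error is $\eps(f)=\|f(P)-I\|$, in the operator norm of $L^2(\pi)$.
\end{defin}

A window has no constant term, so the three members of a triplet share no observation. Let $P^*$ be the time reversal of $P$, which is its adjoint in $L^2(\pi)$. Regard $\mu(h)=\mu_{k(h)}$ as a function of the state.

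\begin{lem}\label{views}
Given $h_n=h$, the vectors $\da_n,\db_n,\dc_n$ are independent, with means $(f(P^*)\mu)(h)$, $\mu(h)$ and $(f(P)\mu)(h)$. Hence $E[Y_n]$ consists of tensors over $W$. If $\eps(f)\le1$, then $|E[Y_n]-Y_*|\le C\eps(f)$, where $C$ depends only on $\pi$ and the means.
\end{lem}
\begin{proof}
Independence is the Markov property. The conditional means of $d_{n+s}$ and $d_{n-s}$ are $(P^s\mu)(h)$ and $((P^*)^s\mu)(h)$. Finally $f(P^*)=f(P)^*$, so $\|f(P^*)-I\|=\eps(f)$.
\end{proof}

A good window therefore extrapolates the lagged moments to lag zero without touching the moments of the noise. Lag zero is avoided for the same reason in the high-order Yule--Walker equations \cite{Gersch}. The next example shows that raw consecutive samples are not enough in general.

\begin{example}
Take Markov labels, $K=3$, and let $P$ be circulant with first row $(\frac13,\frac12,\frac16)$, so that $\det P=\frac1{12}$. Run \eqref{old} with $f(\lambda)=\lambda$. By Lemma \ref{views}, the expected update of $c=Dm$ is
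\[\dot c=\tfrac13DD^TP\,v(c),\qquad v_l(c)=c_l\bigl((Pc)_l-\tfrac13c^TPc\bigr).\]
At $c=3e_k$, row $l\neq k$ of the Jacobian of $v$ is $3(P_{lk}-P_{kk})e_l^T$, and the $(k,k)$ entry is $-1$. Its determinant is $(-1)\cdot\frac12\cdot(-\frac12)>0$. The Jacobian of the expected update is thus a $3\times3$ matrix with positive determinant, and so has a positive eigenvalue. All three selective states are unstable.
\end{example}

\begin{thm}\label{windows}
Let $P$ be irreducible and invertible.
\begin{enumerate}[(i)]
\item The window $f(\lambda)=1-\det(I-\lambda P^{-1})$ has error zero.
\item If $P_{hh}>\frac12$ for all $h$, or if $P$ has only positive eigenvalues, the errors of the windows $1-(1-\lambda)^r$ tend to zero geometrically.
\item There is one sequence of windows, not depending on $P$ or on its size, whose errors tend to zero for every such $P$.
\end{enumerate}
\end{thm}
\begin{proof}
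Part (i) is the Cayley--Hamilton theorem. In (ii) the spectral radius of $I-P$ is less than one; in the first case this follows from Gershgorin's theorem.

For (iii), let $E_r$ be the annulus $1/r\le|z|\le2$ with the open sector $1/r<\arg z<2/r$ removed. The compact set $E_r\cup\{0\}$ has connected complement. Runge's theorem, followed by division by the value at $0$, gives a complex polynomial $g_r$ with $g_r(0)=1$ and $|g_r|\le2e^{-r}$ on $E_r$. If $0<|\lambda|\le1$, the disc of radius $|\lambda|/(2r)$ about $\lambda$ lies in $E_r$ for all large $r$. By Cauchy's estimates, $g_r$ and each of its derivatives tend to zero at $\lambda$. The Jordan form of $P$ now gives $g_r(P)\to0$. As $P$ is real, this remains true when the coefficients of $g_r$ are replaced by their real parts. The required windows are then $1-g_r$.
\end{proof}

A \emph{schedule} uses the window $f_n$ at time $n$, with $(f_n)$ deterministic. It is \emph{slow} if the length of $f_n$, the sum of the absolute values of its coefficients, and the number of changes of window up to time $n$ are all $n^{o(1)}$. Holding each window of (iii) for long enough gives a slow schedule, which we call \emph{universal}. A time $n$ is \emph{settled} if the window is constant on $[\sqrt n,n]$. The changes in a universal schedule can be spaced as widely as we like.

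\section{Windowed Triplet BCM Rule}

Fix a nondecreasing sequence $\ell_n\ge1$ with $\ell_n\to\infty$ and $\ell_n=o(\log n)$, and put
\[\gamma_n=\ell_n/n,\qquad \beta_n=\ell_n^2/n .\]
We start the clock late enough that $\beta_n<1$ throughout. Fix also a smooth gate $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$.

\begin{defin}[Windowed triplet BCM network]\label{rule}
Neuron $j$ has weights $m_j\in\R^N$ and three sliding averages $z_j=(\theta_j,\nu_j,w_j)$. At time $n$ it computes the responses $c_j^{(i)}=\ip{m_j}{d_n^{(i)}}$ and receives the lateral input $b_j=\sum_{i<j}\cc_i$. All neurons then update simultaneously. With the index $j$ suppressed, the update is
\begin{align*}
m&\leftarrow m+\gamma_n\Bigl[\cb\bigl(\cc-\theta-\chi(w)\,b\bigr)+1-\nu\Bigr]\da_n,\\
\theta&\leftarrow\theta+\beta_n\bigl(\ca\cb-\theta\bigr),\\
\nu&\leftarrow\nu+\beta_n\bigl(\cb-\nu\bigr),\\
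w&\leftarrow w+\beta_n\bigl(\ca\cb b-w\bigr).
\end{align*}
The initial states $(m_j,z_j)$ have densities on the unit ball of $\R^{N+3}$, and are independent of each other and of the data. A neuron is reset to its initial state whenever the norm of its state exceeds $2$ plus the number of its earlier resets.
\end{defin}

The term $1-\nu$ pulls the mean response toward one. The lateral input raises the threshold on classes that earlier neurons have taken, and the gate shuts it off once the overlap $w$ is small. Ordering the neurons is an idea from principal component networks \cite{Sanger}, and the resets are the expanding truncations of \cite{Chen}. Unlike the threshold and projection of \cite{LZ}, nothing here requires knowledge of $M$. With a window of length $r$, the network shares a buffer of $2r+1$ inputs and runs $r$ steps behind the stream.

\begin{thm}\label{main}
There is $\eps_0>0$, depending only on the $\mu_k$ and $\alpha_k$, with the following property. Let the input be one of:
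\begin{enumerate}[(a)]
\item any hidden Markov stream, with a slow schedule such that $\eps(f_n)\to0$, for instance a universal schedule;
\item a stream with Markov labels, with a fixed window such that $\eps(f)\le\eps_0$;
\item the triplet model.
\end{enumerate}
Then, with probability one, each neuron $j\le K$ is reset finitely often, its weights converge to a limit $m_{j,\infty}$, and
\[Dm_{j,\infty}=\alpha_{k_j}^{-1}e_{k_j},\qquad\text{where $k_1,\dots,k_K$ are distinct.}\]
In cases (b) and (c), with probability one,
\begin{equation}\label{rate}
|m_{j,n}-m_{j,\infty}|=O(n^{-\kappa})\qquad\text{for every }\kappa<1-1/p .
\end{equation}
In case (a), \eqref{rate} holds along the settled times if the labels are Markov, or if $\eps(f_n)=0$ for all $n$.
\end{thm}
\begin{proof}
See Section \ref{network}.
\end{proof}

By Theorem \ref{windows}, case (b) is available for every invertible $P$. If $\|P-I\|\le\eps_0$, it applies to raw consecutive samples. Thus slow Markov switching does not move the selective states at all, although a positive fraction of the triplets mix classes.

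The exponent in \eqref{rate} is optimal even for one class. The proof adapts the two-point argument for heavy-tailed means in \cite{DLLO}.

\begin{thm}
Let $K=N=1$ and $\kappa>1-1/p$. No estimator $\hat m_n$ based on $n$ i.i.d.\ observations satisfies $\hat m_n-1/\mu_1=O(n^{-\kappa})$ almost surely for every law on $[1,\infty)$ with finite $p$th moment.
\end{thm}
\begin{proof}
Draw independent fair bits $\sigma_1,\sigma_2,\dots$ and put $n_j=2^j$. Let an observation equal $1+n_j^{1/p}/j$ with probability $\sigma_j/n_j$, for each $j$, and equal $1$ otherwise. These laws have uniformly bounded $p$th moments. Flipping $\sigma_j$ changes $1/\mu_1$ by at least $\Delta_j=c\,n_j^{1/p-1}/j$, with $c>0$ constant. The two samples of size $n_j$ can be coupled to agree with probability $(1-1/n_j)^{n_j}\ge\frac14$. Averaged over the bits, the error at time $n_j$ is therefore at least $\Delta_j/2$ with probability at least $\frac18$. The proposed rate would force this probability to tend to zero.
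\end{proof}

\subsection{Zeros of the Expected Update}

Consider neuron $j$, and let $u=\sum_{i<j}m_i$, so that $b=\ip{u}{\dc}$. Between resets the rule has the form
\begin{equation}\label{form}
m\leftarrow m+\gamma_nH(m,z;u_n,Y_n),\qquad z\leftarrow z+\beta_n\bigl(Z(m;u_n,Y_n)-z\bigr),
\end{equation}
where $H$ and $Z$ are smooth, and affine in $Y$. Replacing $Y_n$ by $\bar Y_n=E[Y_n]$ gives the \emph{mean recursion}. In it $m_\perp$ is constant and has no influence on $(m_W,z)$, and $u$ acts only through $Du$. Below, expectations are taken over one triplet with the weights held fixed.

In each case of Theorem \ref{main}, $\bar Y_n$ has a limit $Y_\infty$, which equals $Y_*$ in cases (a) and (c). Suppose that the earlier neurons have taken a proper subset $U$ of the classes, so that
\begin{equation}\label{taken}
Du_\infty=\sum_{k\in U}e_k/\alpha_k .
\end{equation}
Write $H(m,z)$ and $Z(m)$ for the functions in \eqref{form} at $(u_\infty,Y_\infty)$. The \emph{expected update} is
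\begin{equation}\label{ode}
\dot m=H(m,Z(m)).
\end{equation}
When $Y_\infty=Y_*$ and $c=Dm$, the components of $Z(m)$ are
\[\theta=\sum_k\alpha_kc_k^2,\qquad \nu=\sum_k\alpha_kc_k,\qquad w=\sum_{k\in U}c_k^2 .\]
In that case \eqref{ode} is gradient ascent on $m\mapsto R(Dm)$, where
\[R(c)=\frac13\sum_k\alpha_kc_k^3-\frac14\theta^2-\frac12(1-\nu)^2-\frac12\int_0^w\chi(t)\,dt .\]
The last two terms remove the silent state and the classes already taken, and they create no new critical points.

\begin{thm}\label{landscape}
The critical points of $R$ are exactly the vectors $\mathbf 1_S/\alpha_S$ with $S$ nonempty and disjoint from $U$. The Hessian there is negative definite if $|S|=1$, and has a positive eigenvalue if $|S|\ge2$.
\end{thm}
\begin{proof}
Put $s=1-\nu$ and $A_k=\theta-c_k+\chi(w)\mathbf 1_{k\in U}/\alpha_k$. Then $\partial R/\partial c_k=\alpha_k(s-c_kA_k)$, so the critical points are the solutions of
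\begin{equation}\label{crit}
c_kA_k=s\qquad\text{for all }k .
\end{equation}
Some $k$ lies outside $U$, and for this $k$ we get $s=c_k(\theta-c_k)\le\theta^2/4$. Since $\nu\le\sqrt\theta$, it follows that $1\le\sqrt\theta+\theta^2/4$. Hence $\theta>\frac12$.

We claim that $A_k>0$ and $\chi(w)/A_k\le\frac43\alpha_k$ for $k\in U$. If $w\le\frac14$, then $|c_k|\le\frac12<\theta$, so $A_k>\chi(w)/\alpha_k$. If $w>\frac14$, then $\chi(w)=1$ and $\theta-c_k\ge\alpha_kc_k^2-c_k\ge-1/(4\alpha_k)$, so $A_k\ge3/(4\alpha_k)$. This proves the claim.

Multiplying \eqref{crit} by $\alpha_k$ and summing over $k$ gives
\[(1+\theta)s=\chi(w)\sum_{k\in U}c_k=s\sum_{k\in U}\frac{\chi(w)}{A_k}.\]
The last sum is at most $\frac43$, while $1+\theta>\frac32$. Therefore $s=0$. By \eqref{crit}, $c_k=0$ on $U$ and $c_k\in\{0,\theta\}$ elsewhere. The equation $\nu=1$ gives $c=\mathbf 1_S/\alpha_S$ with $S$ nonempty. Conversely, each such vector solves \eqref{crit}.

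Near these points the integral term vanishes, and the Hessian is the form
\[v\mapsto\sum_k\alpha_k(2c_k-\theta)v_k^2-2\Bigl(\sum_k\alpha_kc_kv_k\Bigr)^2-\Bigl(\sum_k\alpha_kv_k\Bigr)^2 .\]
If $|S|\ge2$, it is positive at any $v\ne0$ supported on $S$ with $\sum\alpha_kv_k=0$. If $S=\{k\}$, it is at most $-v_k^2-\theta\sum_{l\ne k}\alpha_lv_l^2$.
\end{proof}

An inexact window destroys the gradient structure. For Markov labels it nevertheless preserves the selective zeros.

\begin{lem}\label{exact}
Assume Markov labels with any window, or $\eps(f)=0$, or the triplet model. If $Dm=e_k/\alpha_k$, $\theta=E[\ca\cb]$, $\nu=E[\cb]$ and $\chi(w)=0$, then $\nu=1$ and the expected change of $m$ is zero.
\end{lem}
\begin{proof}
Given the hidden state $h$, the mean of $\cb$ is $1/\alpha_k$ if $k(h)=k$, and $0$ otherwise. So $\nu=1$. By conditional independence, only states of class $k$ contribute to $\theta$ or to $E[\cb(\cc-\theta)\da]$. For Markov labels there is one such state. Given that state, $\ca$ and $\cc$ have the same mean $f(P)_{kk}/\alpha_k$, because $f(P)$ and $f(P^*)$ have the same diagonal. This mean therefore equals $\theta$, and the factor $\cc-\theta$ has conditional mean zero. In the other two cases the same argument applies with common mean $1/\alpha_k$.
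\end{proof}

We also need a bound at infinity. In case (b), assume from now on that $\eps(f)\le\frac12$. Along \eqref{ode},
\[\frac12\frac{d}{dt}|m_W|^2=E[\ca\cb\cc]-\theta^2-\chi(w)w+(1-\nu)E[\ca].\]
Here $\chi(w)w\ge0$, and $\theta\ge\frac12\sum\alpha_kc_k^2$ by Lemma \ref{views}. The first and last terms are $O(1+|m_W|^3)$. Hence there is $\rho>1$, depending only on the $\mu_k$ and $\alpha_k$, such that $\frac{d}{dt}|m_W|^2\le-1$ whenever $|m_W|^2\ge\rho^2-1$. The flow $\varphi_t$ of \eqref{ode} therefore exists for all $t\ge0$, and
\begin{equation}\label{absorb}
|\varphi_1(m)_W|^2\le\max(|m_W|^2,\rho^2)-1 .
\end{equation}
Let $Q=\{m\in W:|m|\le\rho\}$, and define
\[\Psi(m,z)=\bigl(\varphi_1(m),\,Z(\varphi_1(m))\bigr).\]
We write $\varphi^*_t$ and $\Psi^*$ for these maps when $Y_\infty=Y_*$.

\section{Stochastic Approximation}

Our triplets overlap and may have infinite variance, so the $L^2$ martingale argument of \cite{LZ} is not available. We instead prove one law of large numbers, and then argue deterministically along the stream. The general plan is the ODE method with two time scales \cite{Benaim,Borkar}.

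\subsection{Averaging the Stream}

\begin{lem}\label{lln}
We have $E|Y_n|\le n^{o(1)}$. With probability one, for every $a>1/p$,
\[\Bigl|\sum_{i\le n}(Y_i-\bar Y_i)\Bigr|+\Bigl|\sum_{i\le n}\bigl(|Y_i|-E|Y_i|\bigr)\Bigr|=O(n^a).\]
\end{lem}
\begin{proof}
The entries of $Y_i$ are linear combinations of products of distinct observations. Conditional independence gives $\|Y_i\|_p\le i^{o(1)}$. Let $\xi_i$ be an entry of $Y_i$, or $|Y_i|$, minus its expectation. It suffices to show that
\begin{equation}\label{maximal}
\Bigl\|\max_{l\le n}\Bigl|\sum_{i\le l}\xi_i\Bigr|\Bigr\|_p\le n^{1/p+o(1)},
\end{equation}
since Markov's inequality and the Borel--Cantelli lemma along powers of two then finish the proof. For martingale differences $\Delta_i$ and $1<p\le2$, the inequalities of Burkholder and Doob give $E\max_l|\sum_{i\le l}\Delta_i|^p\le C_p\sum_iE|\Delta_i|^p$. This proves \eqref{maximal} in the triplet model.

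For a stream, let $r\le n^{o(1)}$ bound the window lengths up to time $n$, and let $\mathcal F_t$ be generated by the states and observations up to time $t$. Then
\[\xi_i=\sum_{s=-r}^r\bigl(E[\xi_i\mid\mathcal F_{i+s}]-E[\xi_i\mid\mathcal F_{i+s-1}]\bigr)+E[\xi_i\mid\mathcal F_{i-r-1}].\]
For each $s$ the bracket is a martingale difference sequence in $i$, so these terms satisfy \eqref{maximal}. The last term is $\psi_i(h_{i-r-1})$, where $\psi_i$ has $\pi$-mean zero, is bounded by $n^{o(1)}$, and depends on $i$ only through $f_i$. By irreducibility, $\psi_i=v_i-Pv_i$ with $\max|v_i|\le C\max|\psi_i|$. On each stretch of constant window, the sum of these terms is thus a martingale plus two boundary terms, with increments and boundary terms bounded by $n^{o(1)}$. There are $n^{o(1)}$ stretches.
\end{proof}

Fix a realization of the data for which Lemma \ref{lln} holds. Constants may now depend on it. Fix also a sequence $u_n\to u_\infty$ that satisfies \eqref{taken} and, for large $n$,
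\begin{equation}\label{variation}
|u_{n+1}-u_n|\le C\gamma_n(1+|Y_n|).
\end{equation}
Let $\Psi_{n,i}$ carry the state at time $n$ to the state at time $i$ under \eqref{form}, with no resets. Let $\bar\Psi_{n,i}$ be the same map for the mean recursion. Put $t_{n,i}=\sum_{n\le l<i}\gamma_l$, and let $n^+$ be the first $i$ with $t_{n,i}\ge1$. We call $[n,n^+]$ a \emph{block}. Since $\ell_n\to\infty$, we have $n^+/n\to1$.

\begin{lem}\label{blocks}
The following hold as $n\to\infty$, uniformly for $n\le i\le n^+$ and for $(m,z)$ in any compact set.
\begin{enumerate}[(i)]
\item The maps $\bar\Psi_{n,i}$ are bounded in $C^1$, and $\bar\Psi_{n,n^+}\to\Psi$ in $C^1$. Writing $(m_i,z_i)=\bar\Psi_{n,i}(m,z)$, we have
\[m_i=\varphi_{t_{n,i}}(m)+o(1),\qquad |z_i-Z(m_i)|\le|z-Z(m)|+o(1).\]
\item $\Psi_{n,i}-\bar\Psi_{n,i}=O(n^{-\kappa})$ in $C^1$, for every $\kappa<1-1/p$.
\end{enumerate}
\end{lem}
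\begin{proof}
(i) Take a ball that contains the unit neighborhood of all the relevant trajectories $\varphi_t(m)$, $0\le t\le2$. We argue up to the first exit of $m_i$ from this ball. Each $z_{i+1}$ is a convex combination of $z_i$ and a bounded vector, so $z_i$ stays bounded and $|m_{i+1}-m_i|\le C\gamma_i$. On this bounded region, the functions driving the mean recursion after time $n$ differ from $H$ and $Z$ by at most some $\eta_n\to0$. Since $\gamma_i\le\beta_i/\ell_n$, the lag $\zeta_i=z_i-Z(m_i)$ satisfies
\[|\zeta_{i+1}|\le(1-\beta_i)|\zeta_i|+\beta_i(\eta_n+C/\ell_n).\]
Therefore
\[|\zeta_i|\le|\zeta_n|\prod_{n\le l<i}(1-\beta_l)+\eta_n+C/\ell_n .\]
The product is at most $e^{-\ell_n}$ at $i=n^+$, and its sum against $\gamma_i$ is at most $1/\ell_n$. Thus $\zeta_{n^+}\to0$ and $\sum_i\gamma_i|\zeta_i|\to0$. So $m_i$ follows the Euler scheme for \eqref{ode}, with vanishing steps and vanishing total perturbation. Gronwall's inequality gives $m_i=\varphi_{t_{n,i}}(m)+o(1)$. In particular there is no exit for large $n$.

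For the derivatives, adjoin a tangent vector $(m',z')$ of norm at most one. The enlarged recursion again has the form \eqref{form}, with slow variable $(m,m')$ and fast variable $(z,z')$. Its limiting target for the fast variable is $(Z(m),\partial Z(m)m')$, and its limiting equation is \eqref{ode} together with its variational equation. The same argument applies to it.

(ii) Let $X_i$ and $\bar X_i$ be the enlarged states of the true and mean recursions, with the same start. We argue up to the first time at which $|X_i-\bar X_i|>1$, so that all earlier states lie in a fixed compact set. Write the true recursion as
\[X_{l+1}=X_l+\Gamma_l\bigl[G_0(X_l,u_l)+G_1(X_l,u_l)Y_l\bigr],\]
where $G_0,G_1$ are smooth and $\Gamma_l$ is diagonal with entries $\gamma_l$ and $\beta_l$. On a block, $\Gamma_l$ has supremum and total variation at most $n^{-1+o(1)}$, and $\sum\beta_l\le2\ell_{2n}=o(\log n)$.

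Lemma \ref{lln} and summation by parts give $\sum\beta_l(1+|Y_l|)\le n^{o(1)}$ on the block. Hence $X_l$, and by \eqref{variation} also $u_l$, has total variation at most $n^{o(1)}$. It follows that $\Gamma_lG_1(X_l,u_l)$ has supremum and total variation at most $n^{-1+o(1)}$. A second summation by parts gives, for every $a>1/p$,
\[\Bigl|\sum_{n\le l<i}\Gamma_lG_1(X_l,u_l)(Y_l-\bar Y_l)\Bigr|\le n^{a-1+o(1)} .\]
The $\bar Y_l$ are bounded, so
\[|X_i-\bar X_i|\le n^{a-1+o(1)}+C\sum_{n\le l<i}\beta_l|X_l-\bar X_l| .\]
Gronwall's inequality costs a factor $e^{o(\log n)}$. This proves the bound, and shows that the distance never exceeds one when $n$ is large.
\end{proof}

From now on $0<\kappa<1-1/p$. If $n_0=n$ and $n_{q+1}=n_q^+$, then
\begin{equation}\label{tail}
\sum_qn_q^{-\kappa}\le C\sum_{i\ge n}\gamma_i\,i^{-\kappa}\le n^{-\kappa+o(1)} .
\end{equation}
The mean recursion fixes $m_\perp$. By Lemma \ref{blocks}(ii), a constant times \eqref{tail} therefore bounds the drift of $m_\perp$ after time $n$, as long as there is no reset and the blocks start in a fixed compact set. For this reason the case $K<N$ needs no shrinkage.

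\subsection{Localization Near One Zero}

\begin{lem}\label{localize}
For every $\delta>0$ there is $\delta'>0$ with the following property. Any sequence $(y_q)$ in $Q$ with $|y_{q+1}-\varphi_1^*(y_q)|\le\delta'$ for all $q$ eventually stays within $\delta$ of a single point $m^S$, with $S\cap U=\emptyset$.
\end{lem}
\begin{proof}
Let $V(m)=R(Dm)$. By Theorem \ref{landscape}, $V\circ\varphi_1^*>V$ on $Q$, except at the finitely many fixed points $m^S$ with $S\cap U=\emptyset$. Let $B_S$ be the open $\delta$-ball about such an $m^S$. After shrinking $\delta$, we may assume that $B_S\cup\varphi_1^*(B_S)$ is at positive distance from every other ball. Choose $\sigma>0$ with $V\circ\varphi_1^*-V\ge5\sigma$ on $Q\setminus\bigcup B_S$. Choose smaller open balls $B'_S$ about $m^S$ on which $|V-V(m^S)|\le\sigma$.

For small $\delta'$, compactness gives the following. No step goes directly from one $B_S$ to another, and no step lowers $V$ by more than $\sigma$. A step from outside $\bigcup B'_S$ raises $V$ by at least a fixed positive amount. A step from outside $\bigcup B_S$ raises $V$ by at least $4\sigma$.

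Since $V$ is bounded on $Q$, the sequence visits $\bigcup B'_S$ infinitely often. Consider two consecutive visits, to $B'_S$ and then to $B'_{S'}$. If the sequence stays in $B_S$ throughout, then $S'=S$. Otherwise it passes outside all the larger balls, and $V(m^{S'})\ge V(m^S)-3\sigma+4\sigma$. This can happen only finitely often.
\end{proof}

\subsection{Avoiding Unstable Zeros}

We make no assumption that the noise excites unstable directions, and use the random initial state instead. This approach is standard for deterministic gradient methods \cite{Lee}. Qiu, Ma, Milzarek and Zhang \cite{Qiu} apply it to stochastic recursions by fixing the noise path. Their theorem concerns a single time scale and invertible update maps, so we prove the two facts that we need. The first is the classical cone argument.

\begin{lem}\label{cone}
Let $A$ be a matrix with spectral radius greater than one. There is $\eta>0$ with the following property. If $B$ is compact and convex, and $F_0,F_1,\dots$ are $C^1$ maps with $\|\partial F_q-A\|\le\eta$ on $B$, then the set of $x_0$ whose orbit $x_{q+1}=F_q(x_q)$ stays in $B$ is Lebesgue null.
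\end{lem}
\begin{proof}
Split the space as $E^+\oplus E^-$, where $E^+$ belongs to the eigenvalues of modulus greater than one and $E^-$ to the rest. Choose norms and constants $\lambda_1>\lambda_2>1$ with $|Av|\ge\lambda_1|v|$ on $E^+$ and $|Av|\le\lambda_2|v|$ on $E^-$. By equivalence of norms we may work with the maximum of the two. Take $\eta=(\lambda_1-\lambda_2)/2$.

By convexity, the difference of two orbits in $B$ satisfies $|\Delta_{q+1}-A\Delta_q|\le\eta|\Delta_q|$. If $|\Delta_q^-|\le|\Delta_q^+|$, then
\[|\Delta_{q+1}^-|\le(\lambda_2+\eta)|\Delta_q^+|=(\lambda_1-\eta)|\Delta_q^+|\le|\Delta_{q+1}^+| .\]
A nonzero initial difference in $E^+$ would thus grow geometrically, which is impossible in $B$. The set in question is closed and meets each translate of $E^+$ at most once. It is null by Fubini's theorem.
\end{proof}

\begin{lem}\label{null}
Under each map $\Psi_{n,i}$, $i\ge n$, the preimage of a null set is null.
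\end{lem}
\begin{proof}
It suffices to treat one step. For fixed $w$, its Jacobian determinant is a polynomial in $(m,\theta,\nu)$. At $m=0$, a Schur complement in the $z$ variables gives the value
\[(1-\beta_n)^3\Bigl[1-\gamma_n\ip{\da_n}{\db_n}\Bigl(\theta+\chi(w)b-\frac{\beta_n}{1-\beta_n}\Bigr)\Bigr],\]
which is nonzero for a suitable $\theta$. By Fubini's theorem the determinant vanishes only on a null set. The complement of that set is covered by countably many open sets on which the step is a diffeomorphism.
\end{proof}

\section{Networks of Windowed Triplet BCM Neurons}\label{network}

We now prove Theorem \ref{main}, beginning with the choice of $\eps_0$. For each proper subset $U$, and each nonempty $S$ disjoint from it, let $A_S$ be the derivative of $\Psi^*$ at $(m^S,z)$. It does not depend on $z$. Its eigenvalues are $0$ and those of $\exp(D^T\nabla^2R\,D)$, with the Hessian taken at $\mathbf 1_S/\alpha_S$. Theorem \ref{landscape} gives two cases.
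\begin{itemize}
\item If $|S|\ge2$, then $A_S$ has spectral radius greater than one. Let $\eta_S$ be given by Lemma \ref{cone}.
\item If $|S|=1$, then the restriction of $A_S$ to $W\times\R^3$ has spectral radius less than one. Choose $\eta_S>0$, $\lambda<1$ and a norm $\|\cdot\|_*$ on $W\times\R^3$ in which every linear map within $\eta_S$ of this restriction has norm at most $\lambda$.
\end{itemize}
The derivative of $\Psi$ depends only on $m_W$ and $Y_\infty$, and is continuous in both. By Lemma \ref{views}, we can choose $\delta>0$ and then $\eps_0\in(0,\frac12]$ so that the following hold for all of the finitely many $U$ and $S$:
\begin{enumerate}[(1)]
\item $\|\partial\Psi-A_S\|\le\eta_S/2$ whenever $|m_W-m^S|\le\delta$;
\item $|\varphi_1-\varphi_1^*|\le\delta'/2$ on $Q$, with $\delta'$ from Lemma \ref{localize};
\item for $k\notin U$, the $w$ component of $Z(m^k)$ is less than $\frac18$.
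\end{enumerate}
For (3), note that this component is zero when $Y_\infty=Y_*$. By (3) and Lemma \ref{exact}, for each $k\notin U$ the point $m^k$ is an equilibrium of \eqref{ode}, and $y^k=(m^k,Z(m^k))$ is a fixed point of $\Psi$.

\subsection{Convergence to Distinct Classes}

We use induction on $j\le K$. Suppose that neurons $1,\dots,j-1$ are almost surely reset finitely often, and that their states converge, with weights selective for distinct classes. Let $U$ be the set of these classes. Condition on the data and on the initial states of these neurons. This determines the sequence $u_n$, which satisfies \eqref{taken} and \eqref{variation}. The initial state $x^0$ of neuron $j$ still has a density.

\emph{Step 1: finitely many resets.} Let
\[B=\Bigl\{(m,z):\ |m_W|\le\rho,\ \ |m_\perp|\le2,\ \ |z|\le1+\max_Q|Z|\Bigr\}.\]
Start \eqref{form} from $x^0\in B$ at a late time $n$. By Lemma \ref{blocks}, \eqref{absorb} and \eqref{tail}, each successive block ends in $B$. Within blocks the state is bounded by a constant that does not depend on $n$. If there were infinitely many resets, the reset radius would eventually exceed this constant, and a late reset would be the last one. Hence there are finitely many, and the trajectory is bounded.

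\emph{Step 2: localization.} Cut the time after the last reset into blocks $[n_q,n_{q+1}]$. By Lemma \ref{blocks}, the states $x_n=(m_n,z_n)$ satisfy
\begin{equation}\label{pseudo}
x_{n_{q+1}}=\Psi(x_{n_q})+o(1).
\end{equation}
By \eqref{absorb}, $(m_{n_q})_W$ eventually stays in $Q$. By (2) and Lemma \ref{localize}, it eventually stays within $\delta$ of one point $m^S$ with $S\cap U=\emptyset$.

\emph{Step 3: $S$ is a singleton.} For $|S|\ge2$ and an integer $J$, let
\[B_{S,J}=\{(m,z):\ |m_W-m^S|\le\delta,\ \ |m_\perp|\le J,\ \ |z|\le J\}.\]
By (1) and Lemma \ref{blocks}, there is a time $n(J)$, independent of $x^0$, such that $\|\partial\Psi_{n,n^+}-A_S\|\le\eta_S$ on $B_{S,J}$ for all $n\ge n(J)$. For such $n$, let $\mathcal N_{S,J,n}$ be the set of states at time $n$ whose orbits lie in $B_{S,J}$ at all the times $n,n^+,n^{++},\dots$. It is null by Lemma \ref{cone}.

Suppose that Step 2 yields a set with $|S|\ge2$. Then $x^0\in\Psi_{n',n}^{-1}(\mathcal N_{S,J,n})$ for some $J$ and $n$, where $n'$ is the time of the last reset, or the starting time if there is none. By Lemma \ref{null}, the union of these preimages over all $S,J,n',n$ is null. So almost surely $S=\{k\}$ with $k\notin U$.

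\emph{Step 4: convergence.} Put $y_n=((m_n)_W,z_n)$. By (1) and \eqref{pseudo},
\[\|y_{n_{q+1}}-y^k\|_*\le\lambda\|y_{n_q}-y^k\|_*+o(1).\]
Thus $y_{n_q}\to y^k$. Since $m^k$ is an equilibrium, Lemma \ref{blocks} extends this to all times. By \eqref{tail}, $(m_n)_\perp$ converges with error $n^{-\kappa+o(1)}$. The state of neuron $j$ therefore converges, with $Dm_{j,\infty}=e_k/\alpha_k$ and $k\notin U$. This completes the induction.

\subsection{Rate of Convergence}

The orthogonal component was treated in Step 4, so it remains to bound $(m_n)_W-m^k$. In cases (b) and (c) we regard every time as settled.

By (3), the limit of $w_n$ is less than $\frac18$, so the gate is eventually closed for good. From then on $(m_n,\theta_n,\nu_n,0)$ obeys \eqref{form} with $u=0$. We may therefore take $u=0$, $U=\emptyset$ and $w_n=0$, and use the maps, the norm and the point $y^k$ of that case.

Let $n$ be large and settled, and let $\hat y=(m^k,Z(m^k;0,\bar Y_n))$. By Lemma \ref{exact}, $\hat y$ is fixed by every step of the mean recursion in $[\sqrt n,n]$. Also $\hat y\to y^k$ as $n\to\infty$. Start blocks at $n_0=\lceil\sqrt n\rceil$, and let $L$ be the last index with $n_L\le n$. By (1) and Lemma \ref{blocks}(i), the mean block maps contract by the factor $\lambda$ on a fixed convex neighborhood of $y^k$ in $W\times\R^3$. Lemma \ref{blocks}(ii) shows that $\Delta_q=\|y_{n_q}-\hat y\|_*$ satisfies
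\[\Delta_{q+1}\le\lambda\Delta_q+Cn_q^{-\kappa}\qquad(q<L),\]
with $C$ independent of $n$. Fix $\lambda'\in(\lambda,1)$. Since $n_{q+1}/n_q\to1$ uniformly in $q$, for large $n$ we have
\[n_{q+1}^\kappa\Delta_{q+1}\le\lambda'\,n_q^\kappa\Delta_q+2C .\]
The steps $\gamma_i$ sum to at most $2$ on a block, so $L\ge\frac15\ell_{n_0}\log n$ for large $n$. As $\ell_{n_0}\to\infty$, it follows that $(\lambda')^Ln_0^\kappa\Delta_0\to0$. Hence $\Delta_L=O(n^{-\kappa})$. Finally, $\bar\Psi_{n_L,n}$ fixes $\hat y$ and is uniformly Lipschitz near it. One more application of Lemma \ref{blocks}(ii) gives $|y_n-\hat y|=O(n^{-\kappa})$. This proves \eqref{rate}, and with it Theorem \ref{main}. \qed

\subsection{Reading Out the Mixture}

\begin{cor}
In cases (a) and (c) of Theorem \ref{main}, with probability one, for each $j\le K$,
\[\frac1{\theta_{j,n}}\to\alpha_{k_j},\qquad \frac1n\sum_{i\le n}\cb_{j,i}\,\da_i\to\mu_{k_j}.\]
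\end{cor}
\begin{proof}
The first limit is contained in Step 4. For the second, write the summand as $(\da_i\otimes\db_i)m_{j,i}$. Up to time $n$ the weights have total variation at most $C+C\sum_{i\le n}\gamma_i(1+|Y_i|)\le n^{o(1)}$. By Lemma \ref{lln} and summation by parts, replacing each $\da_i\otimes\db_i$ by its expectation changes the average by $o(1)$. These expectations tend to $M$, and $Mm_{j,\infty}=\mu_{k_j}$.
\end{proof}

A neuron is unaffected by those that follow it, so a network with more than $K$ neurons may be used when $K$ is unknown. In the limit, $K$ is the first index at which the numbers $1/\theta_j$ add up to one.

\section{Conclusion}

Triplet BCM can be made to work without samples that are known to share a class. A timing window recovers the required moments from any hidden Markov stream with invertible transition matrix, and the windows can be chosen without knowing the chain. With homeostasis and ordered inhibition, the network assigns one neuron to each class with probability one. For Markov labels the selective states are exact zeros of the expected update, which is why the optimal exponent survives an imperfect window.

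Several questions remain. We give no finite-sample bound and no explicit value of $\eps_0$. The universal windows come from Runge's theorem and may have very large coefficients, so they show what is learnable rather than what is practical. We also prove no rate when the labels are not Markov and the window is inexact. Learning the window from the stream is a natural approach to the last two points.

\begin{thebibliography}{99}

\bibitem{AHL} G. Alexandrovich, H. Holzmann and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika} 103, 2016. arXiv:1404.4210.

\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. \emph{J. Mach. Learn. Res.} 15, 2014.

\bibitem{AHK} A. Anandkumar, D. Hsu and S. Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.

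\bibitem{Benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.

\bibitem{BCM} E. Bienenstock, L. Cooper and P. Munro. Theory for the development of neuron selectivity: orientation specificity and binocular interaction in visual cortex. \emph{J. Neurosci.} 2, 1982.

\bibitem{Borkar} V. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.} 29, 1997.

\bibitem{Chen} H.-F. Chen. \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.

\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.

\bibitem{GHJY} R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.

\bibitem{Gersch} W. Gersch. Estimation of the autoregressive parameters of a mixed autoregressive moving-average time series. \emph{IEEE Trans. Automat. Control} 15, 1970.

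\bibitem{IC} N. Intrator and L. Cooper. Objective function formulation of the BCM theory of visual cortical plasticity. \emph{Neural Networks} 5, 1992.

\bibitem{LZ} M. Lawlor and S. Zucker. An online algorithm for learning selectivity to mixture means. arXiv:1410.8580, 2014.

\bibitem{LZnips} M. Lawlor and S. Zucker. Feedforward learning of mixture models. \emph{NIPS}, 2014.

\bibitem{Lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.

\bibitem{MR} X. Ma and J. Rodu. Bridging the usability gap: theoretical and methodological advances for spectral learning of hidden Markov models. arXiv:2302.07437, 2023.

\bibitem{OB} G. Ocker and M. Buice. Tensor decomposition of higher-order correlations by nonlinear Hebbian plasticity. arXiv:2106.15685, 2021.

\bibitem{Qiu} J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.

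\bibitem{Sanger} T. Sanger. Optimal unsupervised learning in a single-layer linear feedforward neural network. \emph{Neural Networks} 2, 1989.

\bibitem{Tadic} V. Tadi\'c. Analyticity, convergence, and convergence rate of recursive maximum-likelihood estimation in hidden Markov models. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{WN} R. Weiss and B. Nadler. Learning parametric-output HMMs with two aliased states. arXiv:1502.02158, 2015.

\end{thebibliography}

\end{document}
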